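# Which Energies Can a Watershed Minimize? A Tie-Zone Dichotomy for Finite Label Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the weights of a graph cut energy are raised to a power $p\to\infty$, its minimization becomes a watershed computation. We ask which other energies behave in this way. Fix a finite label set and a finite family $\Gamma$ of cost functions of any order, and consider seeded energies with distinct weights on arbitrary graphs. The task is to find a limit minimizer together with its tie zone on prescribed pairs of nodes, that is, the label pairs that occur there in some limit minimizer. We give a single merging algorithm, independent of $\Gamma$, whose expected running time is $O(N\log N)$ for fixed $\Gamma$ and input size $N$. It is correct if and only if the sets of limit minimizers are preserved by two ternary operations satisfying explicit identities, and this condition is decidable. For every other family, triangle detection or the solvability of sparse linear systems over a prime field reduces to the task in linear time. Thus, unless one of those problems has a quasi-linear algorithm, merging performs the task for every family for which any quasi-linear method does. Under a further hypothesis on triangles, the same criterion governs the search for a single minimizer when $\Gamma$ contains the pairwise pattern terms.

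**Index Terms**—Energy minimization, watershed, Markov random fields, tie zone, union-find, constraint satisfaction, polymorphisms.

## 1 Introduction

The watershed is among the cheapest algorithms that minimize an energy. It reads the edges in order of decreasing weight, merges nodes, and never revises a decision. Couprie, Grady, Najman, and Talbot [9] identified it with the limit $p\to\infty$ of the energies $\sum w_{ij}^p|x_i-x_j|^q$. They proposed it as a fast general optimizer for Markov random fields, and left open the problem of characterizing its limits in that role.

We address this problem for finite label sets. The function $|x_i-x_j|^q$ is replaced by an arbitrary finite family $\Gamma$ of cost functions. Weights are distinct, or tied in groups of bounded size. Besides one minimizer, we ask for the information that Kruskal's algorithm consults at every edge: which joint labelings of two given nodes are still possible? We call the answer the *tie zone* of the pair. Our contributions are the following.

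1. We extend the watershed by letting it merge statements of the form "$x_i\in B$" instead of nodes. The resulting algorithm runs in quasi-linear time for each fixed $\Gamma$.
2. We prove, without any complexity assumption, that it computes minimizers and tie zones correctly exactly when $\Gamma$ is compatible with a *Pixley pair* of operations.
3. We prove that for every other $\Gamma$, this task is at least as hard as triangle detection or sparse linear algebra. A similar result holds for finding one minimizer, once pairwise pattern terms are allowed.
4. We show that the criterion is decidable, and make it explicit for two labels and for several multilabel models.

The lower bounds are reductions, and they use general graphs rather than pixel grids. Real-valued labels and plateaus of unbounded size are outside our scope. We begin with a review of earlier work.

## 2 A Short Review of Exact Energy Minimization

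### 2.1 Graph Cuts

Kolmogorov and Zabih [19] characterized the two-label energies of order at most three that graph cuts can represent. For arbitrary finite label sets, Thapper and Živný [25] determined which finite-valued families can be minimized in polynomial time. These results do not describe the limit $p\to\infty$. For example, the seeded Potts model with three labels is NP-hard, whereas its limit with distinct weights is a spanning forest problem.

### 2.2 Watershed

Watershed cuts were related to optimal spanning forests by Cousty et al. [10], and to limits of graph cuts by Allène et al. [2]. The power watershed [9] was later interpreted through $\Gamma$-convergence [23] and made into a differentiable layer [1].

The closest result in this literature is the mutex watershed of Wolf et al. [28]. It minimizes a signed partitioning energy greedily when distinct weights are raised to a large power. Its number of labels is unbounded, so it is not a special case of our theorem. These works treat particular energies, and we know of no earlier classification. Tie zones of single nodes were studied by Audigier and Lotufo [5].

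### 2.3 Constraint Satisfaction

The pairwise projections of a solution set form Montanari's minimal network [22]. The complexity of constraint problems is governed by the operations that preserve the constraints. In these terms, Bulatov [7] and Zhuk [29] determined the boundary of polynomial-time solvability. Jeavons, Cohen, and Cooper [15] showed that a near-unanimity operation makes local consistency imply global consistency. Enforcing that consistency involves all pairs of variables, so it does not give a quasi-linear algorithm.

Several ingredients below come from this area. The identities that we use are due to Lipparini [21]. Their one-operation special case appears in the classification of testable constraints by Chen, Valeriote, and Yoshida [8]. Larose and Tesson [20] used order relations and linear equations as obstructions to low space complexity. Our main new step is Theorem 3, by which merging alone gives global consistency under Lipparini's identities.

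## 3 A Criterion for the Case $p\to\infty$

### 3.1 The Energy and Its Limit

Fix a finite label set $L$ and a finite family $\Gamma$ of functions $\theta:L^r\to\mathbb Q$, where $r\ge1$ may depend on $\theta$. Constants in $O(\cdot)$ may depend on $L$ and $\Gamma$.

An *instance* consists of a set $V$ of $n$ nodes, seeds fixing the labels of some nodes, and $m$ terms. Term $t$ has a function $\theta_t\in\Gamma$, a tuple $e_t$ of nodes (repetitions are allowed), and a weight $w_t$. We number the terms so that $w_1>\dots>w_m>0$. The energy of $x\in L^V$ is

$$E_p(x)=\sum_{t=1}^m w_t^p\,\theta_t(x_{e_t}).\tag{1}$$

Let $X_0$ be the set of labelings that respect the seeds, and put

$$X_t=\operatorname*{arg\,min}_{x\in X_{t-1}}\theta_t(x_{e_t}).\tag{2}$$

We call $X_m$ the *optimal set*. Its members minimize the vector $(\theta_t(x_{e_t}))_t$ lexicographically.

**Property 1.** *For all large $p$, the minimizers of $E_p$ on $X_0$ are the members of $X_m$.*

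**Proof.** All members of $X_m$ have the same energy. Let $x\in X_m$ and $y\in X_{t-1}\setminus X_t$. Then $(E_p(y)-E_p(x))/w_t^p$ tends to $\theta_t(y_{e_t})-\theta_t(x_{e_t})>0$. There are finitely many labelings. □

If up to $K$ terms may share a weight, we add them into one term. Our results then apply to the finite family of sums of at most $K$ members of $\Gamma$.

We consider two problems.

- $\mathrm{MIN}(\Gamma)$: given an instance, return a member of $X_m$.
- $\mathrm{TIE}(\Gamma)$: given also a list of pairs of nodes, return a member of $X_m$ and, for each listed pair $(i,j)$, the set $\{(x_i,x_j):x\in X_m\}$.

The size $N$ is the number of nodes, terms, and listed pairs. Comparing two weights takes unit time.

A *pairwise pattern term* is zero at one pair of labels and one at all other pairs. We write $\Gamma^+$ for $\Gamma$ together with all such terms.

### 3.2 The Dichotomy

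An operation $\varphi:L^d\to L$ acts on tuples coordinatewise. It *preserves* a relation $R\subseteq L^r$ if it maps any $d$ members of $R$ to a member of $R$.

**Definition 1 (Compatible, invariant).** *An operation is compatible with $\Gamma$ if it preserves the optimal set of every instance. A nonempty relation is invariant if all compatible operations preserve it.*

Compatible operations include the projections and are closed under composition. Because of the seeds, they are idempotent: $\varphi(a,\dots,a)=a$.

**Definition 2 (Pixley pair).** *Two operations $f,g:L^3\to L$ form a Pixley pair if, for all $a,b\in L$,*

$$\begin{aligned}
f(a,b,b)&=f(a,b,a)=a,\\
g(a,a,b)&=g(b,a,b)=b,\\
f(a,a,b)&=g(a,b,b).
\end{aligned}\tag{3}$$

We write $a*b$ for the common value in the last line.

**Theorem 1.** *Let $L$ and $\Gamma$ be finite.*

*(a) If a Pixley pair is compatible with $\Gamma$, then Algorithm 1 of Section 4 solves $\mathrm{TIE}(\Gamma)$ and $\mathrm{TIE}(\Gamma^+)$. It takes expected time $O(N\log N)$, or deterministic time $O(N\log^2N)$.*

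*(b) Otherwise, Algorithm 1 fails on some input of $\mathrm{TIE}(\Gamma)$, and at least one of the following holds.*

1. *Finding all edges of a graph that lie in a triangle reduces in linear time to $\mathrm{TIE}(\Gamma)$. Moreover, deciding whether every edge lies in a triangle reduces in linear time to $\mathrm{MIN}(\Gamma^+)$.*
2. *For some prime $\ell$, deciding whether a linear system over $\mathbb F_\ell$ has a solution reduces in linear time to $\mathrm{MIN}(\Gamma)$.*

Here the size of a graph is its number of edges, and the size of a system is its number of nonzero coefficients. Consider the hypotheses that no randomized algorithm decides the following in time $N^{1+o(1)}$:

- (H1) whether a graph has a triangle;
- (H2) whether a linear system over $\mathbb F_\ell$ is solvable, for any fixed prime $\ell$;
- (H3) whether every edge of a graph lies in a triangle.

**Corollary 1.** *Under (H1) and (H2), $\mathrm{TIE}(\Gamma)$ is solvable in time $N^{1+o(1)}$ if and only if a Pixley pair is compatible with $\Gamma$. Under (H2) and (H3), the same equivalence holds for $\mathrm{MIN}(\Gamma^+)$.*

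We know of no such algorithm for any of the three problems; see [4] for the classical triangle bounds. Hypothesis (H3) is the least studied. We assume no particular exponent, and we do not use the 3SUM or APSP hypotheses, which were recently refuted [3].

The criterion can be checked mechanically, and the boundary of NP-hardness follows from [7], [29]. A *weak near-unanimity* operation is an idempotent operation of arity at least two with $\varphi(b,a,\dots,a)=\dots=\varphi(a,\dots,a,b)$ for all $a,b$.

**Theorem 2.** *Given finite $L$ and $\Gamma$, it is decidable whether a compatible Pixley pair exists. If a weak near-unanimity operation is compatible with $\Gamma$, then $\mathrm{TIE}(\Gamma)$ is solvable in polynomial time. If none is, then $\mathrm{MIN}(\Gamma)$ is NP-hard.*

The proof is in the Appendix.

### 3.3 Building Relations from Energies

A *gadget* for a relation $R$ is an instance with a tuple of terminal nodes on which the optimal set projects onto $R$.

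**Property 2.** *Let $I_1,\dots,I_s$ be instances, and let $\sigma_j$ map the nodes of $I_j$ into a set $V$. Suppose that*

$$Y=\{x\in L^V: x\circ\sigma_j\text{ is optimal for }I_j\text{ for all }j\}$$

*is nonempty. Transport all seeds and terms to $V$, and give decreasing weights to the terms of $I_1$, then to those of $I_2$, and so on, keeping the order within each instance. Then the seeds do not conflict, and the optimal set is $Y$.*

**Proof.** A member of $Y$ respects all the seeds. For any labeling that respects the seeds, block $j$ of the cost vector is lexicographically at least the optimal vector of $I_j$. Equality holds in all blocks exactly on $Y$. □

The next property adapts the Galois correspondence of Geiger [13].

**Property 3.** *Every invariant relation has a gadget. Moreover, fix finitely many invariant relations, and let $\Phi$ be a conjunction of constraints using them. In linear time, one can either detect that $\Phi$ is unsatisfiable, or build an instance and assign a node to each variable so that the following holds. If $\Phi$ is satisfiable, its solutions are exactly the assignments induced by optimal labelings.*

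**Proof.** Let $R=\{a^1,\dots,a^d\}$ be invariant. Take $V=L^d$, so that labelings of $V$ are $d$-ary operations. For each incompatible $d$-ary operation $\varphi$, choose an instance with optimal labelings $x^1,\dots,x^d$ such that $\varphi(x^1,\dots,x^d)$ is not optimal. Map its node $i$ to $(x^1_i,\dots,x^d_i)$.

The set $Y$ of Property 2 then consists exactly of the compatible $d$-ary operations. Take $(a^1_s,\dots,a^d_s)$ as terminal number $s$. The projection of $Y$ on the terminals is $\{\varphi(a^1,\dots,a^d):\varphi\in Y\}=R$.

For the second claim, take a fresh gadget for each constraint and identify its terminals with the corresponding variables. Every solution of $\Phi$ extends to a labeling that is optimal in all gadgets, and every such labeling induces a solution. Now apply Property 2. If two seeds conflict, then $\Phi$ is unsatisfiable. □

Call a set $\mathcal O$ of idempotent operations *stable* for $\theta$ if, whenever $\mathcal O$ preserves a nonempty relation $R$ of the same arity as $\theta$, it also preserves $\arg\min_R\theta$. This holds, for instance, if $\mathcal O$ preserves all sublevel sets of $\theta$.

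**Property 4.** *If $\mathcal O$ is stable for every $\theta\in\Gamma$, then its members are compatible with $\Gamma$. The set of all compatible operations is stable for every $\theta\in\Gamma^+$. In particular, $\Gamma$ and $\Gamma^+$ have the same compatible operations.*

**Proof.** Idempotent operations preserve $X_0$. If $\mathcal O$ preserves $X_{t-1}$, it preserves the projection $R$ of $X_{t-1}$ on $e_t$. By stability, it preserves $X_t=\{x\in X_{t-1}:x_{e_t}\in\arg\min_R\theta_t\}$. This proves the first claim.

Let $R$ be invariant and $\theta\in\Gamma$. Add $\theta$, with the smallest weight, on the terminals of a gadget for $R$. This gives a gadget for $\arg\min_R\theta$, which is therefore invariant. If $\theta$ is a pattern term, then $\arg\min_R\theta$ is either $R$ or a singleton. □

## 4 An Algorithm That Merges Tests

A *test* at node $i$ is a pair $(i,B)$ with $B\subseteq L$. Its value on a labeling $x$ is one if $x_i\in B$, and zero otherwise.

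The algorithm maintains an equivalence relation $\sim$ on tests, initially equality. It also keeps a list of *cells*. A cell $c$ consists of a set $S_c$ of nodes and a relation $R_c\subseteq L^{S_c}$. A test is *on* $c$ if its node lies in $S_c$. To *close* the state is to apply the following rules until neither changes anything.

- **Merge.** If two tests on $c$ agree on every member of $R_c$, unite their classes.
- **Prune.** If two equivalent tests on $c$ disagree on some $b\in R_c$, delete $b$ from $R_c$.

Two partial labelings $a\in L^S$ and $b\in L^T$ *match* if $\tau(a)=\tau'(b)$ whenever $\tau\sim\tau'$, with $\tau$ at a node of $S$ and $\tau'$ at a node of $T$. Matching labelings agree on $S\cap T$.

**Definition 3 (Admissible).** *A partial labeling is admissible if it matches itself and, for every cell $c$, matches some member of $R_c$.*

> **Algorithm 1:** watershed on tests
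>
> **Data:** An instance and a list of pairs of nodes.
>
> **Result:** The tie zones of the pairs and a labeling $x$.
>
> 1. For each node $i$, insert a cell on $\{i\}$ that allows only the seed label if $i$ is a seed, and all labels otherwise. Close.
> 2. For each term $t$, by decreasing weight, let $S$ be the set of nodes in $e_t$. Insert a cell on $S$ consisting of the admissible labelings of $S$ that minimize $\theta_t$. Close.
> 3. For each listed pair, output its admissible labelings.
> 4. For each node $i$, choose an admissible label $x_i$ and insert a cell on $\{i\}$ that allows only $x_i$. Close.
>
> If a step finds no admissible labeling, report failure.

The algorithm does not use the operations $f$ and $g$. They appear only in its analysis.

### 4.1 Justification of the Algorithm

Fix a Pixley pair on $L$. In this subsection, an *algebra* is a set with two operations $f,g$ satisfying (3). A *congruence* is an equivalence relation preserved by both operations. The following fact is known in universal algebra, and we include a direct proof.

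**Property 5.** *Let $h:A\to Q$ be a surjective homomorphism of algebras. For each congruence $\beta$ of $A$, the set $h(\beta)=\{(h(u),h(u')):u\,\beta\,u'\}$ is a congruence of $Q$. For any two congruences, $h(\beta\cap\gamma)=h(\beta)\cap h(\gamma)$.*

**Proof.** For the first claim, only transitivity needs proof. Suppose that $u\,\beta\,u'$, $v\,\beta\,v'$, and $h(u')=h(v)$. Then

$$f(u,u',v)\ \beta\ f(u',u',v)=g(u',v,v)\ \beta\ g(u',v,v').$$

By (3), the two ends have images $h(u)$ and $h(v')$.

For the second claim, suppose that $u\,\beta\,u'$ and $v\,\gamma\,v'$, and that both pairs have image $(z,z')$. For $\varphi\in\{f,g\}$, the elements $\varphi(u,v,u')$ and $\varphi(u,v',u')$ are $\gamma$-related. Both are $\beta$-related to $u$, since $\varphi(u,y,u)=u$ for every $y$. Taking images shows that $h(\beta\cap\gamma)$ contains $(z*z',z)$ and $(z',z*z')$. By the first claim, it contains $(z,z')$. The reverse inclusion is immediate. □

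Write $R_c^0$ for the relation of cell $c$ at the time of its insertion. A *solution* is a labeling $x$ with $x|_{S_c}\in R_c^0$ for all cells inserted so far.

**Theorem 3.** *Suppose that one Pixley pair preserves every $R_c^0$, that every node has a one-node cell, and that the state is closed. Then a partial labeling is admissible if and only if it extends to a solution.*

**Proof.** By induction on the insertions and rule applications, every solution matches itself and restricts to a member of every $R_c$. Its restrictions are therefore admissible.

Conversely, let $a\in L^S$ be admissible. Then every $R_c$ is nonempty. We extend $a$ by assigning values to homomorphic images of the labels, starting with the smallest images.

*Step 1: Features.* Suppose that a label $z$ is absent from the projection of some $R_c$ on a node $i$. Then Merge gives $(i,\{z\})\sim(i,\emptyset)$, and Prune removes $z$ at $i$ from every cell. Hence all cells containing $i$ have the same projection $D_i$ on $i$. Also, $a_i\in D_i$ for $i\in S$.

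Let $A_i$ and $\bar R_c$ be the closures of $D_i$ and $R_c$ under $f$ and $g$. Then $\bar R_c\subseteq R_c^0$, and $\bar R_c$ projects onto $A_i$ for each $i\in S_c$.

A *feature* at $i$ is a surjective homomorphism $h:A_i\to Q$. We take the underlying sets of all codomains to be subsets of $L$, so there are finitely many features. A feature at a node of $c$ is said to be on $c$, and we also view it as a surjective homomorphism $\bar R_c\to Q$.

For features $h$ at $i$ and $h'$ at $j$, write $h\approx h'$ if they have the same codomain $Q$ and

$$(i,h^{-1}(B))\sim(j,h'^{-1}(B))\quad\text{for all }B\subseteq Q.$$

This equivalence relation has two properties.

- (F1) If $h\approx h'$, then $\psi h\approx\psi h'$ for every surjective homomorphism $\psi$ defined on their codomain.
- (F2) Two features on the same cell $c$, with the same codomain, are equivalent if and only if they agree on $\bar R_c$.

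Property (F1) follows from the definition. For (F2), equivalent features agree on $R_c$ by Prune, and hence on the algebra $\bar R_c$ that it generates. The converse follows from Merge.

*Step 2: Valuations.* A *valuation* consists of a set $U$ of features and a value $v(h)$ in the codomain of each $h\in U$, subject to three conditions:

- $U$ is closed under $\approx$ and under $h\mapsto\psi h$ for surjective homomorphisms $\psi$;
- $v$ is constant on the classes of $\approx$;
- every cell $c$ has a *witness*, that is, some $b\in\bar R_c$ with $h(b)=v(h)$ for all $h\in U$ on $c$.

The labeling $a$ gives a first valuation. Let $U$ consist of all features $h'$ equivalent to a feature $h$ at some $i\in S$, and set $v(h')=h(a_i)$. This is well defined because $a$ matches itself, and $U$ is closed by (F1). Any member of $R_c$ that matches $a$ is a witness.

It suffices to extend this valuation to all features. Indeed, let $x_i$ be the value then given to the identity map of $A_i$. The witness of $c$ equals $x|_{S_c}$, so $x$ is a solution, and it extends $a$.

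Suppose therefore that some feature lies outside $U$. Choose such a feature $h$ whose codomain $Q$ is as small as possible. Call a cell *active* if it carries a feature $h_c\approx h$. The one-node cell at the node of $h$ is active. For each active cell, put

$$B_c=\{h_c(b): b\text{ is a witness of }c\}\ne\emptyset.$$

*Step 3: The sets $B_c$ have a common element.* Let $\mu$ be the intersection of all congruences of $Q$ other than equality. If $|Q|=1$, take $\mu=Q^2$.

Let $\psi$ be the quotient map of any congruence other than equality. By the minimality of $Q$, we have $\psi h\in U$. By (F1), $\psi$ takes the value $v(\psi h)$ on every $B_c$. Thus all the sets $B_c$ lie in one class $M$ of $\mu$.

Fix an active cell $c$. Let $h_1,\dots,h_s$ be the features in $U$ on $c$, and let $\beta_1,\dots,\beta_s$ be their kernels on $\bar R_c$. The witnesses of $c$ form one class of $\beta=\bigcap_j\beta_j$, where $\beta$ is the full relation if $s=0$.

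None of the congruences $h_c(\beta_j)$ is equality. Otherwise $h_c=\psi h_j$ on $\bar R_c$ for some surjective homomorphism $\psi$, and (F2) would give $h\approx h_c\approx\psi h_j\in U$. Property 5 now yields

$$h_c(\beta)=\bigcap_j h_c(\beta_j)\supseteq\mu.\tag{4}$$

Let $z,z'\in M$. By (4), there are $u\,\beta\,u'$ in $\bar R_c$ with images $z$ and $z'$. If $b$ is a witness with image $z$, then $f(b,u,u')$ is $\beta$-related to $f(b,u,u)=b$. It is therefore a witness, and its image is $f(z,z,z')=z*z'$. Likewise, if $b'$ is a witness with image $z'$, then $g(u,u',b')$ is a witness with image $g(z,z',z')=z*z'$. We have shown that, for $z,z'\in M$,

$$z\in B_c\ \text{ or }\ z'\in B_c\quad\Longrightarrow\quad z*z'\in B_c.\tag{5}$$

This is binary absorption in the sense of [6]. If $z$ lies in several of the sets $B_c$ and $z'$ lies in another, then $z*z'$ lies in all of them. By induction, some $z_0$ lies in every $B_c$.

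*Step 4: Extension.* Add to $U$ every feature $h'\approx\psi h$ with $\psi$ an isomorphism, and set $v(h')=\psi(z_0)$. None of these features was in $U$, since $h\approx\psi^{-1}h'$. The map $\psi$ is determined by $h'$, by (F2) in the one-node cell of $h$. So $v$ is well defined and constant on classes.

The enlarged set is closed. Composing a new feature with a surjective homomorphism gives either a new feature or one with a smaller codomain, and the latter was already in $U$.

A cell that carries a new feature $h'\approx\psi h$ also carries $\psi^{-1}h'$, so it is active. Choose a witness $b$ of this cell with $h_c(b)=z_0$. By (F2), $h'(b)=\psi(z_0)$ for every such $h'$. All other cells keep their witnesses. We have obtained a larger valuation, and finitely many repetitions reach all features. □

### 4.2 Using a Dictionary for Efficient Queries

The admissibility condition refers to all cells, but it can be checked without visiting them. The bookkeeping follows the congruence closure method of Downey, Sethi, and Tarjan [12].

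**Property 6.** *Fix $L$ and a bound on the number of nodes in a cell or query. Inserting $N$ cells, and closing after each insertion, takes $O(N\log N)$ elementary and dictionary operations. In a closed state, an admissibility query takes $O(1)$ such operations.*

**Proof.** Give each class of tests a name. Store with it the list of its incidences, that is, the pairs $(c,\tau)$ with $\tau$ in the class and on $c$. To unite two classes, rename the one with fewer incidences and retire its name. There are $O(N)$ incidences. Each is renamed $O(\log N)$ times, since the size of its class at least doubles each time.

A cell is queued for a visit when it is inserted and whenever one of its tests is renamed. Hence there are $O(N\log N)$ visits.

Let $K_c$ be the set of names of the tests on $c$. A partial labeling $b$ that matches itself gives a Boolean value $\hat b(\kappa)$ to each name $\kappa$ occurring on its nodes. A visit to $c$ does three things:

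1. It applies Prune to $c$.
2. For each $J\subseteq K_c$, it intersects a dictionary entry $P_J$ with $\{\hat b|_J:b\in R_c\}$. An absent entry stands for $\{0,1\}^J$.
3. It applies Merge to $c$.

Apart from the renamings, a visit costs $O(1)$ operations. When the queue is empty, the state is closed. Moreover, for every set $J$ of current names,

$$P_J=\bigcap_{c:\,J\subseteq K_c}\{\hat b|_J:b\in R_c\}.\tag{6}$$

Indeed, every cell has been visited since its tests were last renamed. Its earlier contributions to $P_J$ contain its present one, because relations only shrink and names are never reused.

Let $a$ match itself, and let $K$ be the set of names on its nodes. If $a$ is admissible, then (6) gives $\hat a|_J\in P_J$ for all $J\subseteq K$. Conversely, this condition for $J=K\cap K_c$ shows that $a$ matches a member of $R_c$. So $O(1)$ lookups decide admissibility. □

**Proof of Theorem 1(a).** By Property 4, the Pixley pair is compatible with $\Gamma^+$ as well as $\Gamma$. We claim that after $t$ terms, the solutions are the members of $X_t$, and the pair preserves all inserted relations.

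This holds for $t=0$. If it holds for $t-1$, then by Theorem 3 the admissible labelings of the nodes of $e_t$ form the projection of $X_{t-1}$. The inserted relation is therefore the projection of $X_t$. The pair preserves it, and it cuts $X_{t-1}$ down to $X_t$. This proves the claim.

By Theorem 3, Step 3 of the algorithm outputs the tie zones. Step 4 inserts singletons, which the pair preserves, and it keeps the solution set nonempty. The time bounds follow from Property 6, using hashing or balanced search trees. □

The constants in this generic implementation are large, being doubly exponential in $|L|$. We have not tried to optimize them.

## 5 Energies without a Pixley Pair

### 5.1 Two Obstructions

**Definition 4 (Obstructions).** *A chain obstruction consists of labels $a_0,b_0,a_1,b_1,a_2,b_2$ and invariant binary relations $R_1,R_2$ such that*

$$(a_{s-1},a_s),\ (b_{s-1},a_s),\ (b_{s-1},b_s)\in R_s\qquad(s=1,2),\tag{7}$$

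*and no label $z$ satisfies both $(a_0,z)\in R_1$ and $(z,b_2)\in R_2$.*

*An affine obstruction consists of a set $B\subseteq L$ and a surjection $\pi$ from $B$ onto a nonzero vector space $G$ over a prime field $\mathbb F_\ell$, such that the following relation is invariant:*

$$Z=\{(a,b,c)\in B^3:\pi(a)+\pi(b)+\pi(c)=0\}.$$

We use four published facts. Let $\mathbf A$ be a finite idempotent algebra, now with arbitrary operations, and let $\mathcal V$ be the variety that it generates.

- **(A1)** $\mathcal V$ is congruence 3-permutable if and only if, for all $a_0,b_0,a_1,b_1,a_2,b_2$, the subalgebras $R_1,R_2$ of $\mathbf A^2$ generated by the pairs in (7) satisfy $(a_0,b_2)\in R_1\circ R_2$. This is due to Valeriote and Willard [27]; see also [18, Theorem 7].
- **(A2)** A congruence 3-permutable variety is congruence modular [16].
- **(A3)** If $\mathcal V$ is not congruence meet-semidistributive, then a subalgebra of $\mathbf A$ has a homomorphic image of the following kind. Its underlying set is a nonzero finite abelian group, and each operation has the form $\sum_s\rho_s(y_s)$ for group endomorphisms $\rho_s$. This combines [14, Theorem 9.10], [26], and [24]. It includes the case of a two-element set with only projections.
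- **(A4)** $\mathcal V$ is congruence distributive and 3-permutable if and only if $\mathbf A$ has term operations satisfying (3). This is due to Lipparini [21]; see also [17, Theorem 1.1].

**Property 7.** *If no Pixley pair is compatible with $\Gamma$, then there is a chain obstruction or an affine obstruction.*

**Proof.** Let $\mathbf A$ be $L$ equipped with all compatible operations. These are also its term operations. Suppose that neither obstruction exists. By (A1) and (A2), $\mathcal V$ is 3-permutable and modular.

Suppose that $\mathcal V$ is not meet-semidistributive, and let $\pi:B\to G$ be the homomorphism given by (A3). Choose a prime $\ell$ dividing $|G|$. The nonzero subgroup $\{y:\ell y=0\}$ is preserved by all endomorphisms. We may therefore replace $G$ by this subgroup and $B$ by its preimage. The form of the operations then shows that $Z$ is invariant, which is an affine obstruction.

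So $\mathcal V$ is meet-semidistributive. A modular lattice that is not distributive contains the diamond $M_3$, which is not meet-semidistributive. Hence $\mathcal V$ is distributive, and (A4) gives a compatible Pixley pair. □

### 5.2 The Reductions

**Proof of the reductions in Theorem 1(b).** Suppose first that there is a chain obstruction. Given a graph $H$ without isolated vertices, take three variables $y_u^0,y_u^1,y_u^2$ for each vertex $u$. Let $\Phi$ impose

$$(y^0_u,y^1_w)\in R_1\quad\text{and}\quad(y^1_w,y^2_u)\in R_2$$

for every ordered pair $(u,w)$ of adjacent vertices. Giving the three layers the constant labels $b_0,a_1,a_2$ satisfies $\Phi$.

We claim that some solution has $(y_u^0,y_v^2)=(a_0,b_2)$ if and only if $u$ and $v$ have no common neighbor. If $w$ is a common neighbor, then no label is available for $y_w^1$. If there is none, use the following labels:

- in layer 0, the label $a_0$ at $u$ and $b_0$ elsewhere;
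- in layer 1, the label $a_1$ at the neighbors of $u$ and $b_1$ elsewhere;
- in layer 2, the label $b_2$ at $v$ and $a_2$ elsewhere.

Every constraint then sees one of the pairs in (7), which proves the claim.

Convert $\Phi$ into an instance by Property 3, and list the pair $(y_u^0,y_v^2)$ for each edge $uv$ of $H$. The tie zones reveal exactly which edges lie in a triangle.

For the reduction to $\mathrm{MIN}(\Gamma^+)$, put on each of these pairs the pattern term that vanishes at $(a_0,b_2)$. Give these terms the smallest weights. If every edge lies in a triangle, none of them vanishes at an optimal labeling. Otherwise, consider the first of them whose edge lies in no triangle. The earlier pattern terms are constant on the optimal set of the gadgets, so this term vanishes at every optimal labeling. One minimizer therefore decides the question.

Now suppose that there is an affine obstruction. Since $\ell$ is fixed, auxiliary variables turn any system over $\mathbb F_\ell$, in linear time, into one whose equations have the forms $y+y'+y''=0$ and $y=\gamma$. Choose a nonzero $\varepsilon\in G$ and a map $\sigma:G\to B$ with $\pi\sigma=\mathrm{id}$. Let $\Phi$ replace each equation of the first form by $Z$, and each equation of the second form by the singleton $\{\sigma(\gamma\varepsilon)\}$.

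The map $\gamma\mapsto\sigma(\gamma\varepsilon)$ takes solutions of the system to solutions of $\Phi$. Conversely, $\pi$ followed by a linear form sending $\varepsilon$ to $1$ takes solutions of $\Phi$ to solutions of the system. Apply Property 3. Unless it has already detected unsatisfiability, compute one optimal labeling. This labeling satisfies $\Phi$ exactly when the system is solvable. □

### 5.3 Failure of the Algorithm

**Proof of the remaining claim in Theorem 1(b).** For each obstruction we use an instance made of two gadgets, with node sets $V_1$ and $V_2$, and we list all pairs of nodes. Every cell lies within $V_1$ or within $V_2$.

Suppose that Algorithm 1 answers correctly, and consider its state at Step 3. The restriction of an optimal labeling to any pair is admissible. In particular, equivalent tests agree on all optimal labelings.

Fix distinct nodes $u\in V_1$ and $u'\in V_2$. Call a test at $u'$ *visible* if it is equivalent to a test on $V_1$, and a test at $u$ visible if it is equivalent to a test on $V_2$. We use the following observation.

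*If two optimal labelings $x,x'$ agree on all visible tests, then $(x_u,x'_{u'})$ is admissible.*

Indeed, this pair matches itself. In a cell within $V_1$, it matches whatever $(x_u,x_{u'})$ matches. In a cell within $V_2$, it matches whatever $(x'_u,x'_{u'})$ matches.

*Chain obstruction.* We have $a_1\ne b_1$, since otherwise $z=a_1$ would contradict Definition 4. By (7), neither relation lies in the diagonal, so each gadget has distinct terminals. Place a gadget for $R_1$ on $(u,j)$ and one for $R_2$ on $(j,u')$, sharing only the node $j$.

Some two optimal labelings agree on $V_1$, give $j$ the label $b_1$, and give $u'$ the labels $a_2$ and $b_2$ respectively. So visible tests at $u'$ do not distinguish $a_2$ from $b_2$. Using the label $a_1$ at $j$, we see likewise that visible tests at $u$ do not distinguish $a_0$ from $b_0$.

Take optimal $x$ and $x'$ equal to $(a_0,a_1,a_2)$ and $(b_0,b_1,b_2)$ on $(u,j,u')$. By the observation, $(a_0,b_2)$ is admissible for $(u,u')$. It is not in the tie zone, a contradiction.

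*Affine obstruction.* Every binary projection of $Z$ is $B^2$, so its gadget has distinct terminals. Place two copies on $(i,j,u)$ and $(i,j,u')$, sharing only $i$ and $j$. Every optimal labeling satisfies $\pi(x_u)=\pi(x_{u'})$.

Merges take place within cells, so every visible test is equivalent to a test at $i$ or $j$. The optimal set projects onto $B^2$ on each pair in $\{i,j\}\times\{u,u'\}$. Hence every visible test is constant on $B$. By the observation, all of $B^2$ is admissible for $(u,u')$, again a contradiction. □

## 6 Results for Particular Energies

### 6.1 Two Labels

**Corollary 2.** *Let $L=\{0,1\}$. A finite family has a compatible Pixley pair if and only if there is one kind of constraint in the list below such that every optimal set is defined by fixed labels, equalities $x_i=x_j$, and constraints of that kind:*

1. *$x_i\ne x_j$;*
2. *the nodes of a set do not all have label 1;*
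3. *the nodes of a set do not all have label 0.*

**Proof.** On two labels, every triple has a repeated entry, so (3) determines $f$ and $g$ from $*$. The idempotent operation $*$ is a projection, $\wedge$, or $\vee$. The pair then generates the same operations as, respectively, $\mathrm{majority}(a,\neg b,c)$, the operation $a\wedge(\neg b\vee c)$, or its dual. The relations preserved by these three operations are the listed ones [11]. □

### 6.2 Multilabel Energies

**Hierarchical labels.** Let $d$ be an ultrametric on $L$. Put $f(a,b,c)=c$ if $d(a,b)<d(b,c)$, and $f(a,b,c)=a$ otherwise. Put $g(a,b,c)=c$. This is a Pixley pair, and it preserves every subset of $L$.

It also preserves each relation $\{d\le s\}$. To see this, move $a,b,c$ by at most $s$ each. If $d(a,c)\le s$, the two outputs of $f$ are within $s$. Otherwise, one of $d(a,b)$ and $d(b,c)$ exceeds $s$. Distances above $s$ are unchanged by the move, and the others stay at most $s$, so $f$ selects the same argument.

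By Property 4, Theorem 1(a) covers any finite family of unary terms and nondecreasing functions of the diameter $\max_{i,j\in e}d(x_i,x_j)$ of a clique. This includes Potts terms of any fixed order.

**Exclusions with a void label.** Let $0\in L$ mean "unassigned." Put $f(a,b,c)=a$ if $c\in\{a,b\}$, and $f(a,b,c)=0$ otherwise. Put $g(a,b,c)=f(c,b,a)$. This Pixley pair preserves every relation that is closed under replacing entries by $0$.

Theorem 1(a) therefore covers Potts terms combined with any terms that do not increase when a label is replaced by $0$, such as penalties for conflicting matches. Unary terms without ties may be added, since their minimizers on any set are singletons.

### 6.3 Ordered Labels and Plateaus

Let $L=\{0,\dots,k-1\}$ with $k\ge5$. Suppose that $\Gamma$ contains a prior $\rho(|a-b|)$ with $\rho(1)<\rho(3)$, and unary terms whose sets of minimizers are $\{0,2\}$, $\{1,3\}$, and $\{2,4\}$. Minimizing the prior between consecutive sets gives

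$$R_1=\{(0,1),(2,1),(2,3)\},\qquad R_2=\{(1,2),(3,2),(3,4)\}.$$

These form a chain obstruction with $a_0=0$ and $b_2=4$. With such data terms, tie zones for linear and quadratic priors are thus at least as hard as triangle detection.

Plateaus have the same effect on the two-label graph cut energy. A path of three equal edges from a background seed to a foreground seed contributes $|x_i|+|x_i-x_j|+|x_j-1|$. Its minimizers form the relation $x_i\le x_j$, which gives a chain obstruction with $a_s=1$ and $b_s=0$. So for $q=1$, plateaus of three edges already make the tie zones of the limit hard.

Pair queries or pattern terms cannot simply be dropped from the lower bound. Let $L=\{0,1\}$, and let $\Gamma$ consist of the indicator of $x_i>x_j$. This family has the chain obstruction just described. However, a constraint $x_i\le x_j$ must be rejected only when $i$ is already forced to 1 and $j$ to 0. Two incremental graph searches maintain the forced sets, so $\mathrm{MIN}(\Gamma)$ takes linear time after sorting.

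## 7 Conclusion

For finite families of cost functions on finite label sets, we have determined when the limit $p\to\infty$, including its pairwise tie zones, can be computed by merging tests. The condition is the existence of a compatible Pixley pair. Under (H1) and (H2), no other quasi-linear method performs this task for a larger class of families.

Three questions remain open. The first is the classification of $\mathrm{MIN}(\Gamma)$ for families without pattern terms, where the last example shows that more families are easy. The second is whether the lower bounds hold on pixel grids. The third is the extension to real labels and to unbounded label sets, which would bring the power watershed with $q=2$ and the mutex watershed under the same criterion.

## Appendix

**Proof of Theorem 2.** For a set $\Delta$ of relations, let $\mathrm{Pol}(\Delta)$ be the set of operations that preserve all of them. Let $\Delta_0$ consist of the singletons $\{a\}$ with $a\in L$. Obtain $\Delta_{s+1}$ from $\Delta_s$ by adding $\arg\min_R\theta$ for every $\theta\in\Gamma$ and every nonempty $R$ of the same arity that is preserved by $\mathrm{Pol}(\Delta_s)$.

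This step is effective, because preservation of $R$ only has to be checked for operations of arity $|R|$. The arities of the relations are bounded, so the sequence stabilizes at a finite set $\Delta$.

The set $\mathrm{Pol}(\Delta)$ is stable for every $\theta\in\Gamma$, so its members are compatible by Property 4. Conversely, suppose that all relations in $\Delta_s$ are invariant, as is the case for $s=0$. Then the compatible operations lie in $\mathrm{Pol}(\Delta_s)$. Every $R$ used in the next step is therefore invariant, and so is $\arg\min_R\theta$ by Property 4. Hence the compatible operations are exactly $\mathrm{Pol}(\Delta)$. Trying all pairs of ternary operations now decides the criterion.

By [7], [29], satisfiability of conjunctions over $\Delta$ is decidable in polynomial time if $\mathrm{Pol}(\Delta)$ contains a weak near-unanimity operation, and is NP-complete otherwise.

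In the first case, suppose that $X_{t-1}$ is described by constraints from $\Delta$, as $X_0$ is. A constant number of satisfiability tests, with singletons added, gives its projection $R$ on $e_t$. This relation is invariant, so $\arg\min_R\theta_t\in\Delta$, and one more constraint describes $X_t$. Further tests on $X_m$ give the tie zones and a minimizer.

In the second case, Property 3 reduces satisfiability over $\Delta$ to $\mathrm{MIN}(\Gamma)$. □
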